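# The area under the value curve of an ergodic entry and exit problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the optimal long-term average profit $\lambda(K)$ of an entry and exit problem as a function of the switching cost $K$. The environment is a stationary ergodic Markov process, and the payoff rate is integrable with mean zero. For reversible environments and square-integrable payoffs, we prove that the area $A$ under this curve is a quarter of the asymptotic variance of the cumulative payoff. Without reversibility, suppose that $A$ and the area $\hat A$ of the time-reversed environment are finite. We prove that the cumulative payoff then satisfies a functional central limit theorem with variance $\sigma_h^2\le4(A\hat A)^{1/2}$. Moreover, $A+\hat A-\sigma_h^2/2$ is exactly the loss, integrated over $K$, of a manager who uses the rule that is optimal for the reversed environment. The limit theorem holds under a weaker condition on the two curves, which is sharp on the logarithmic scale.

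## 1 Introduction

An investment project that can be switched on and off is worth more than one that cannot, and the difference shrinks as switching becomes more expensive (see Dixit [D89]). Bronstein and Zervos [BZ06] quantified this effect under a long-term average criterion. Their project earns at rate $h(X_t)$ while it is active, and each round trip costs $K$. Here $X$ is a one-dimensional ergodic diffusion and $h$ is increasing. They found the optimal value $\lambda(K)$ and followed the optimal thresholds as $K$ varies.

We ask what the whole curve $K\mapsto\lambda(K)$ measures. Suppose that $h$ has mean zero, so that all profit comes from flexibility, and set

$$A=\int_0^\infty\lambda(K)\,dK,\qquad S_T=\int_0^Th(X_t)\,dt.$$

The area $A$ is the profit rate of an industry whose firms have uniformly spread switching costs. Each value $\lambda(K)$ comes from a law of large numbers, but $A$ turns out to be a central limit quantity. If $X$ is reversible, as every one-dimensional ergodic diffusion is, and $h$ is square-integrable, then

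$$A=\frac14\lim_{T\to\infty}\frac1T\,\mathbb E[S_T^2]\in[0,\infty].\tag{1}$$

This holds in any dimension and needs no monotonicity of $h$. Remark 1 gives the version for payoffs with non-zero mean.

Identity (1) can fail without reversibility, and our main result identifies the correction. Let $\hat A$ be the area associated with the time reversal of $X$. Let $\mu(K)\le\lambda(K)$ be the profit obtained by applying to $X$ the rule that is optimal for its reversal. If $A$ and $\hat A$ are finite, then $S$ satisfies a functional central limit theorem, whose variance satisfies

$$A+\hat A=\tfrac12\sigma_h^2+\int_0^\infty[\lambda(K)-\mu(K)]\,dK\qquad\text{and}\qquad\sigma_h^2\le4\sqrt{A\hat A}.\tag{2}$$

For this result, $h$ need only be integrable with mean zero.

We have not found (1) or (2) in the literature. The closest relative of (1) that we know is the Parseval identity for nonlinear spectral decompositions of Burger, Gilboa, Moeller, Eckardt and Cremers [BGMEC16]. For finite reversible chains, Lemma 3(i) and Theorem 5 below parallel their results for diagonally dominant matrices. The reduction of switching to a double obstacle problem, which is our starting point, is well known; see Hamadène and Jeanblanc [HJ07] and Guo and Tomecek [GT08].

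In view of (1), our limit theorem contains the continuous-time theorem of Kipnis and Varadhan [KV86], and extends it to non-reversible processes. The standard extensions assume a sector condition (see Horváth, Tóth and Vető [HTV12] and Tóth [T26]) or the projective condition of Maxwell and Woodroofe [MW00]. They all approximate $S$ by one martingale with stationary increments. We exhibit a process with $A,\hat A<\infty$ for which no such martingale exists, so these criteria do not imply ours. We do not claim that ours implies them.

Hypotheses involving both directions of time appear in Cattiaux, Chafaï and Guillin [CCG12] and in Peligrad [P20]. Converse results for reversible chains have recently been obtained by Brown, Rosenthal and Zhou [BRZ26]. Our proof uses forward and backward martingales, an idea due to Lyons and Zheng [LZ88]. It also uses martingales that change with the time horizon, as in Wu and Woodroofe [WW04].

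Section 2 sets up the model, and Section 3 solves the control problem for a fixed cost. Section 4 evaluates the reversed rule and proves (1). Section 5 contains the main theorem, and Section 6 shows the sharpness of its hypothesis. Three proofs are deferred to the Appendix.

## 2 Problem formulation

**Assumption 1** The process $X=(X_t)_{t\in\mathbb R}$ is stationary, ergodic and Markov, and has càdlàg paths in a Polish space. Its marginal law is $\pi$.

**Assumption 2** The payoff rate $h$ belongs to $L^1(\pi)$.

We write $\langle f,g\rangle=\pi(fg)$, and relations between functions are understood $\pi$-a.e. The filtration $(\mathcal F_t)$ is the usual augmentation of the one generated by $X$.

For $f\in L^1(\pi)$, the map $t\mapsto f(X_t)$ is continuous in $L^1$, as one sees by approximating $f$ with bounded continuous functions. The transition semigroup $(P_t)$ is therefore strongly continuous on $L^1(\pi)$. Let $L$ be its generator and $\mathcal D$ the set of bounded functions in the domain of $L$. For $u\in\mathcal D$, put $\mathcal E(u)=-\langle u,Lu\rangle$.

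Given $u\in\mathcal D$, we always use the càdlàg modifications of $u(X)$ and of the martingale

$$M^u_t=u(X_t)-u(X_0)-\int_0^tLu(X_s)\,ds.$$

Itô's formula gives

$$[M^u]_T=u(X_T)^2-u(X_0)^2-2\int_0^Tu(X)_{t-}\,dM^u_t-2\int_0^T(uLu)(X_t)\,dt.\tag{3}$$

Localisation shows that $M^u$ is square-integrable, and then

$$\mathbb E[(M_T^u)^2]=2T\mathcal E(u).\tag{4}$$

In particular, $\mathcal E^{1/2}$ is a seminorm.

The reversed process $\hat X_t=X_{(-t)-}$ also satisfies Assumption 1. We mark all objects associated with it by a hat. Since $\hat P_t$ is the adjoint of $P_t$,

$$\langle Lu,\hat u\rangle=\langle u,\hat L\hat u\rangle,\quad\text{for }u\in\mathcal D,\ \hat u\in\hat{\mathcal D}.\tag{5}$$

The environment is *reversible* if $\hat L=L$.

**Definition 1** A *strategy* is an adapted, càglàd, finite variation process $Z$ with values in $\{0,1\}$. If $N_T(Z)$ counts its upward jumps in $[0,T[$, its performance at cost $K>0$ is

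$$J(Z;K)=\limsup_{T\to\infty}\frac1T\left[\int_0^TZ_th(X_t)\,dt-KN_T(Z)\right].$$

This is the reduced pathwise criterion (18) of [BZ06].

**Definition 2** Given disjoint Borel sets $B^+$ and $B^-$, let

$$\tau^\pm(s)=\inf\left\{t\ge s\ \Big|\ \int_s^t\mathbf 1_{B^\pm}(X_r)\,dr>0\right\}.$$

The *rule* $(B^+,B^-)$ starts passive. If it becomes passive at time $s$, it next enters at $\tau^+(s)$. If it enters at time $s$, it next exits at $\tau^-(s)$.

A rule is a strategy if it makes finitely many switches in bounded time intervals.

## 3 The dynamic programming equation

The advantage $v$ of being active should satisfy

$$v\in\mathcal D,\quad0\le v\le K,\quad f=h+Lv,\quad v=K\text{ on }\{f>0\},\quad v=0\text{ on }\{f<0\}.\tag{6}$$

**Lemma 1** *For every $K>0$, problem (6) has a solution, which is unique up to an additive constant. The function $f$ is therefore unique, and it satisfies $f^\pm\le h^\pm$.*

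The proof is in the Appendix. We denote a solution by $(v_K,f_K)$, and set $B_K^\pm=\{\pm f_K>0\}$ and $\lambda(K)=\pi(f_K^+)$. For $K=0$, we use $v_0=0$ and $f_0=h$.

**Theorem 2** *Suppose that Assumptions 1 and 2 hold, and let $K>0$. Every strategy satisfies $J(Z;K)\le\lambda(K)$ a.s. The rule $(B_K^+,B_K^-)$ is a strategy whose average profit converges a.s. to $\lambda(K)$. Moreover,*

$$\lambda(K)=\min\left\{\pi\big((h+Lu)^+\big)\mid u\in\mathcal D,\ 0\le u\le K\right\}.\tag{7}$$

**Proof.** Take $u$ as in (7), and write $U=u(X)$ and $\Delta Z_t=Z_{t+}-Z_t$. Integration by parts gives

$$\begin{aligned}\int_0^TZ_th(X_t)\,dt-KN_T(Z)={}&\int_0^TZ_t(h+Lu)(X_t)\,dt+\int_0^TZ_t\,dM^u_t+Z_0U_0-Z_TU_T\\&-\sum_{t\in[0,T[}\left[(K-U_t)\mathbf 1_{\{\Delta Z_t=1\}}+U_t\mathbf 1_{\{\Delta Z_t=-1\}}\right].\end{aligned}$$

The stochastic integral is $o(T)$ a.s., by (4), Doob's inequality and the Borel–Cantelli lemma along $T=2^n$. The sum is non-negative. The ergodic theorem thus yields $J(Z;K)\le\pi((h+Lu)^+)$.

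Now take $u=v_K$ and the stated rule. By right-continuity, $U=K$ at each entry and $U=0$ at each exit. Since $U$ is càdlàg, the switches cannot accumulate. The sum vanishes, and $Z_tf_K(X_t)=f_K^+(X_t)$ for a.e. $t$. The average profit therefore converges to $\pi(f_K^+)$, which proves all of the claims. $\square$

The next result shows that a switching cost can be imposed in instalments.

**Lemma 3** *(i) Let $0\le k<k'$, and let $q$ solve (6) with $(f_k,k'-k)$ in place of $(h,K)$. Then $v_k+q$ solves (6) at cost $k'$. In particular, $f_{k'}=f_k+Lq$ and $f_{k'}^\pm\le f_k^\pm$.*

*(ii) The function $\lambda$ is convex, non-increasing and continuous on $[0,\infty[$, and $\lambda(\infty)=\pi(h)^+$.*

**Proof.** (i) By Lemma 1, $f=f_k+Lq$ satisfies $f^\pm\le f_k^\pm$. On $\{f>0\}$ we therefore have both $q=k'-k$ and $v_k=k$. On $\{f<0\}$ both functions vanish.

(ii) Convexity and monotonicity follow from (7). With $\hat u=t^{-1}\int_0^t\hat P_s\mathbf 1_{\{h>0\}}\,ds$, identity (5) gives

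$$\lambda(K)\ge\langle f_K,\hat u\rangle\ge\langle h,\hat u\rangle-K/t.$$

Letting $K\downarrow0$ and then $t\downarrow0$ proves continuity at zero.

Since $\pi(f_K)=\pi(h)$, we have $\lambda\ge\pi(h)^+$. For bounded $g$, the function $u=\int_0^t(1-s/t)P_sg\,ds$ belongs to $\mathcal D$, and

$$g+Lu=\frac1t\int_0^tP_sg\,ds\longrightarrow\pi(g)\quad\text{in }L^1(\pi),\text{ as }t\to\infty.$$

Adding a constant to $u$ and using (7), we obtain $\lambda(\infty)\le\pi(g)^++\|h-g\|_1$. It remains to let $g\to h$. $\square$

**Remark 1** By Lemma 3, $f_K$ converges in $L^1(\pi)$ to some $f_\infty$, and $\bar h=h-f_\infty$ has mean zero. The function $\bar h+Lv_K$ has positive and negative parts $f_K^\pm-f_\infty^\pm$, so $v_K$ also solves (6) for $\bar h$. The value curve of $\bar h$ is thus $\lambda-\pi(h)^+$. Results about mean-zero payoffs, applied to $\bar h$, therefore describe the value curve of a general $h$.

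From now on we impose the following condition.

**Assumption 3** The payoff rate satisfies $\pi(h)=0$.

Then $\pi(f_K^+)=\pi(f_K^-)=\lambda(K)$. We denote the right derivative of $\lambda$ by $-\nu$, so that $A=\int_0^\infty K\nu(K)\,dK$. We also define

$$\Phi(K):=\langle h,v_K\rangle=\mathcal E(v_K)+K\lambda(K),\tag{8}$$

where the equality follows from (6). This function does not depend on the choice of $v_K$. By Lemma 3(i), it is Lipschitz with constant $\lambda(0)$.

## 4 The reversed rule and the area formula

The link between profits and fluctuations is that the derivative of $\hat\Phi$ is the gross revenue of a strategy that runs forwards in time.

**Lemma 4** *For every $K>0$, the rule $(\hat B_K^+,\hat B_K^-)$ applied to $X$ is a strategy. Its performance is a.s. equal to a constant $\mu(K)\le\lambda(K)$, and*

$$\hat\Phi(K)=\int_0^K[\mu(k)+k\hat\nu(k)]\,dk.\tag{9}$$

**Proof.** We first differentiate $\Phi$. Let $k>0$ satisfy $\lambda(k)>0$, and let $\tau_k^\pm$ be the times $\tau^\pm(0)$ associated with $B_k^\pm$. They are finite by ergodicity. They are distinct because $v_k(X)$ equals $k$ at one of them and $0$ at the other. By Lemma 3, they are non-decreasing in $k$. Considering the monotone functions $k\mapsto\mathbb E\exp(-\tau_k^\pm)$, we see that, for $k$ outside a countable set, $\tau^\pm_{k'}\to\tau^\pm_k$ in probability as $k'\downarrow k$.

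Fix such a $k$, take $k'>k$ with $\lambda(k')>0$, and let $q$ be as in Lemma 3. The function $Lq=f_{k'}-f_k$ is non-positive off $B_k^-$ and non-negative off $B_k^+$. So $q(X)$ is a bounded supermartingale up to $\tau_k^-$ and a submartingale up to $\tau_k^+$. It equals $k'-k$ at $\tau^+_{k'}$ and $0$ at $\tau^-_{k'}$. Optional stopping gives

$$\mathbb P(\tau^+_{k'}<\tau^-_k\mid\mathcal F_0)\le\frac{q(X_0)}{k'-k}\le\mathbb P(\tau_k^+<\tau^-_{k'}\mid\mathcal F_0).$$

Since $\Phi(k')-\Phi(k)=\langle h,q\rangle$, the right derivative of $\Phi$ is

$$\Phi'(k)=\mathbb E\big[h(X_0)\mathbf 1_{\{\tau_k^+<\tau_k^-\}}\big].\tag{10}$$

Now fix any $k>0$ with $\hat\lambda(k)>0$. Given a bounded time interval, consider the largest number of successive subintervals in which $X$ spends positive time alternately in $\hat B_k^+$ and $\hat B_k^-$. This number is finite because $\hat v_k(\hat X)$ is càdlàg. In whichever direction the rule $(\hat B_k^+,\hat B_k^-)$ is run through the interval, its number of switches differs from this number by at most one. In particular, the rule is a strategy for $X$.

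Let $Y_t=1$ if, going backwards from $t$, the process $X$ spends time in $\hat B_k^+$ before it spends time in $\hat B_k^-$. Let $Y_t=0$ otherwise. The process $Y$ is stationary and ergodic, and it agrees with the forward rule after that rule's first entry. If $n$ is the intensity of the upward jumps of $Y$, the ergodic theorem gives

$$\mu(k)=\mathbb E[h(X_0)Y_0]-kn.$$

By the comparison of switch counts, $n$ is also the entry frequency of the optimal rule for $\hat X$. It is therefore finite. At another cost $k'$, that rule earns $\hat\lambda(k)-(k'-k)n\le\hat\lambda(k')$. Hence $n=\hat\nu(k)$ wherever $\hat\lambda$ is differentiable.

Formula (10) for $\hat X$ reads $\hat\Phi'(k)=\mathbb E[h(X_0)Y_0]$. Thus $\hat\Phi'(k)=\mu(k)+k\hat\nu(k)$ for all but countably many $k$ with $\hat\lambda(k)>0$. If $\hat\lambda(k)=0$, then $\hat f_k=0$, the rule never enters, and both sides vanish. Since $\hat\Phi$ is Lipschitz, (9) follows. The inequality $\mu\le\lambda$ follows from Theorem 2. $\square$

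**Theorem 5** *Suppose that Assumptions 1–3 hold and that $X$ is reversible. Then, for every $K>0$,*

$$\int_0^K\lambda(k)\,dk=\max\left\{\langle h,u\rangle-\tfrac12\mathcal E(u)\mid u\in\mathcal D,\ 0\le u\le K\right\}.\tag{11}$$

*If $h\in L^2(\pi)$, then (1) holds, whether or not its two sides are finite.*

**Proof.** By uniqueness, $\hat f_K=f_K$, so $\mu=\lambda$. Integrating by parts in (9), we obtain

$$\Phi(K)=2\int_0^K\lambda(k)\,dk-K\lambda(K).$$

For $u$ as in (11), the symmetry and positivity of $-L$ give

$$\langle h,u\rangle=\langle f_K,u\rangle-\langle Lv_K,u\rangle\le K\lambda(K)+\tfrac12\mathcal E(v_K)+\tfrac12\mathcal E(u),$$

with equality for $u=v_K$. By (8), the maximum is therefore $\frac12[\Phi(K)+K\lambda(K)]$, which proves (11).

Adding a constant to $u$ does not change the objective in (11). Letting $K\to\infty$, we find

$$4A=2\sup_{u\in\mathcal D}\{2\langle h,u\rangle-\mathcal E(u)\}.$$

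The set $\mathcal D$ lies in the domain of the Dirichlet form, because $t^{-1}\langle u,u-P_tu\rangle\to\mathcal E(u)$ as $t\downarrow0$. It is a core for the form because it contains $(1-L)^{-1}L^\infty(\pi)$. For $h\in L^2(\pi)$, the spectral theorem now gives

$$4A=2\int_0^\infty\langle h,P_th\rangle\,dt=\lim_{T\to\infty}\frac1T\mathbb E[S_T^2].\qquad\square$$

**Example 1** Consider the diffusion model of [BZ06], with scale function $p$, speed measure $m$, and a strictly increasing $h$ that changes sign. In this example we allow $h$ to have any mean. For costs below the critical one, $f_K$ equals $h$ outside the optimal band $]\alpha(K),\beta(K)[$ and vanishes inside it. These bands increase to the interval $]\alpha^*,\beta^*[$ of [BZ06, Lemma 6], so Remark 1 gives $\bar h=h\mathbf 1_{]\alpha^*,\beta^*[}$.

With $H(x)=\int_x^\infty\bar h\,dm$ and $\bar\lambda=\lambda-\pi(h)^+$, the free boundary equations (51) of [BZ06] become

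$$K=\int_{\mathbb R}\big(H(x)-m(\mathbb R)\bar\lambda(K)\big)^+p'(x)\,dx.$$

Integrating with respect to $\bar\lambda$, we obtain

$$\int_0^\infty\bar\lambda(K)\,dK=\frac1{2m(\mathbb R)}\int_{\mathbb R}H(x)^2p'(x)\,dx.$$

This is a quarter of the classical expression for the asymptotic variance of $\int_0^T\bar h(X_t)\,dt$, in agreement with Theorem 5. For $dX_t=k(\theta-X_t)\,dt+\sigma\,dW_t$ and $h(x)=x-\theta$, the area is $\sigma^2/(4k^2)$.

On a finite state space, the area formula characterises reversibility.

**Lemma 6** *If $X$ is an irreducible chain on a finite set and (1) holds for every $h$ with mean zero, then $X$ is reversible.*

## 5 The solution in a general environment

The proof of Lemma 4 shows that, outside a countable set of costs, $\nu$ and $\hat\nu$ are the optimal entry frequencies in the two directions of time. Define

$$I=\int_0^\infty\!\!\int_0^\infty\min\{\nu(K),\hat\nu(K')\}\,dK\,dK'=\int_0^\infty\kappa(\eta)\hat\kappa(\eta)\,d\eta,\tag{12}$$

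where $\kappa(\eta)$ is the length of $\{K\mid\nu(K)>\eta\}$. Since $\int_0^\infty\kappa^2\,d\eta=2A$, the Cauchy–Schwarz inequality gives

$$I\le2\sqrt{A\hat A}.\tag{13}$$

The following estimate is a version of (5) along trajectories. It is proved in the Appendix.

**Lemma 7** *Let $q_i\in\mathcal D$ and $\hat q_j\in\hat{\mathcal D}$ take values in $[0,1]$, and let $D$ be a finite set of pairs $(i,j)$. Set*

$$a_j=\sum_{i:(i,j)\in D}q_i,\qquad\hat a_i=\sum_{j:(i,j)\in D}\hat q_j,\qquad\Theta=\sum_{(i,j)\in D}\big(\hat q_jLq_i-q_i\hat L\hat q_j\big).$$

*Then*

$$\mathbb E\left|\int_0^T\Theta(X_t)\,dt\right|\le|D|+\sqrt{2T}\Big(\sum_j\mathcal E(a_j)^{1/2}+\sum_i\hat{\mathcal E}(\hat a_i)^{1/2}\Big).$$

We can now prove the main result.

**Theorem 8** *Suppose that Assumptions 1–3 hold.*

*(i) If $I<\infty$, then $2\Phi(K)$ and $2\hat\Phi(K)$ have a common limit $\sigma_h^2\le2I$ as $K\to\infty$, and*

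$$\big(T^{-1/2}S_{Tt}\big)_{t\ge0}\Longrightarrow(\sigma_hW_t)_{t\ge0}\quad\text{in }C([0,\infty[),\text{ as }T\to\infty,\tag{14}$$

*where $W$ is a standard Brownian motion.*

*(ii) If $A$ and $\hat A$ are finite, then (14) and both relations in (2) hold. In particular,*

$$\int_0^\infty[\lambda(K)-\mu(K)]\,dK=\int_0^\infty[\hat\lambda(K)-\hat\mu(K)]\,dK\ge\Big(\sqrt A-\sqrt{\hat A}\Big)^2.\tag{15}$$

*If $X$ is also reversible, then $\sigma_h^2=4A$, so the constant $4$ in (2) is optimal.*

**Proof.** *Step 1: the variance.* Fix $\delta>0$. For $i\ge0$, let $q_i$ be the function of Lemma 3 associated with $k=i\delta$ and $k'=(i+1)\delta$. Then $0\le q_i\le\delta$, and we may take $v_{N\delta}=\sum_{i<N}q_i$. Set

$$r_i=-Lq_i=f_{i\delta}-f_{(i+1)\delta},\qquad n_i=\lambda(i\delta)-\lambda((i+1)\delta).$$

By Lemma 3, $\pi(r_i^+)=\pi(r_i^-)=n_i$, the sequence $(n_i)$ is non-increasing, and $h=\sum_ir_i$ in $L^1(\pi)$. The same statements hold with hats. In view of (5),

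$$b_{ij}:=\langle q_i,\hat r_j\rangle=\langle r_i,\hat q_j\rangle\quad\text{satisfies}\quad|b_{ij}|\le c_{ij}:=\delta\min\{n_i,\hat n_j\}.$$

For $i\ge1$, we have $n_i\le\delta\nu(K)$ for all $K\in\,](i-1)\delta,i\delta]$, and similarly for $\hat n_j$. The row $i=0$ and the column $j=0$ of $(c_{ij})$ each sum to at most $\delta\lambda(0)$. Hence

$$\sum_{i,j}c_{ij}\le I+2\delta\lambda(0).$$

Now $\Phi(N\delta)=\sum_{i<N}\sum_jb_{ij}$ and $\hat\Phi(N\delta)=\sum_{j<N}\sum_ib_{ij}$. Both converge to $\sum_{i,j}b_{ij}$ as $N\to\infty$. Since $\Phi$ and $\hat\Phi$ are Lipschitz and $\delta$ is arbitrary, they have a common limit $\sigma_h^2/2$ at infinity, and both are bounded by $I$. By (8),

$$\mathcal E(v_K)+K\lambda(K)\le I,\qquad\hat{\mathcal E}(\hat v_K)+K\hat\lambda(K)\le I,\quad\text{for all }K\ge0.\tag{16}$$

From here on, we take $\delta=1$.

*Step 2: choosing the costs.* For $\eta\in\,]0,1]$, define

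$$N(\eta)=\#\{i\mid n_i>\eta\},\qquad\phi(\eta)=\sum_i\min\{n_i,\eta\}=\eta N(\eta)+\lambda(N(\eta)),$$

and define $\hat N$ and $\hat\phi$ similarly. Monotonicity and (16) give $n_i,\hat n_i\le C(i+1)^{-2}$. Here and below, $C$ denotes a constant that may change from line to line. It follows that $\phi(\eta),\hat\phi(\eta)\le C\sqrt\eta$.

Since $(c_{ij})$ is summable,

$$\eta N(\eta)\hat N(\eta)=\eta\,\#\{(i,j)\mid c_{ij}>\eta\}\longrightarrow0\quad\text{as }\eta\downarrow0.$$

Thus $\min\{N,\hat N\}(\eta)=o(\eta^{-1/2})$. For every $\varepsilon\in\,]0,1[$, we also have

$$\phi(\eta)\le\phi(\varepsilon\eta)+\eta N(\varepsilon\eta)\le C\sqrt{\varepsilon\eta}+\eta N(\varepsilon\eta),$$

and the same with hats. Therefore $\min\{\phi,\hat\phi\}(\eta)=o(\sqrt\eta)$. We can thus choose $\eta_T\to0$, with $T\eta_T\to\infty$ sufficiently slowly, so that

$$\sqrt T\min\{\phi,\hat\phi\}(\eta_T)\longrightarrow0.$$

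It is enough to prove (14) along sequences on which $\phi(\eta_T)\le\hat\phi(\eta_T)$. Indeed, along sequences on which the opposite inequality holds, the same argument gives (14) for $\hat S$, with the same variance. For each $t_0$, the process $(S_t)_{t\le Tt_0}$ has the law of $(\hat S_{Tt_0}-\hat S_{Tt_0-t})_{t\le Tt_0}$, and this transformation preserves the law of Brownian motion.

Along such a sequence, write $N=N(\eta_T)$ and $\hat N=\hat N(\eta_T)$. The bounds $N\le\phi/\eta$ and $\lambda(N)\le\phi$, together with their counterparts for $\hat X$, give

$$N+\hat N=o(\sqrt T),\qquad T\lambda(N)=o(\sqrt T),\qquad N\big[\lambda(N)+\hat\lambda(\hat N)\big]\to0.\tag{17}$$

*Step 3: a law of large numbers.* Define

$$g_{ij}=\begin{cases}r_i\hat q_j,&\text{if }n_i<\hat n_j,\\q_i\hat r_j,&\text{otherwise.}\end{cases}$$

Then $\|g_{ij}\|_1\le2c_{ij}$ and $\pi(g_{ij})=b_{ij}$. So $g=\sum_{i,j}g_{ij}$ is integrable, does not depend on $T$, and has mean $\sigma_h^2/2$.

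Let $D=\{(i,j)\mid i<N,\ j<\hat N,\ n_i<\hat n_j\}$, and let $\Theta$ be as in Lemma 7. We have

$$v_N(h-\hat f_{\hat N})=\sum_{i<N,\,j<\hat N}q_i\hat r_j=\sum_{i<N,\,j<\hat N}g_{ij}+\Theta.$$

The last sum runs over the pairs with $c_{ij}>\eta_T$, so it converges to $g$ in $L^1(\pi)$. Also, $\|v_N(f_N-\hat f_{\hat N})\|_1\to0$ by (17). Since $-Lv_N=h-f_N$, it follows that

$$\|v_NLv_N+g+\Theta\|_1\longrightarrow0.\tag{18}$$

Both $(n_i)$ and $(\hat n_j)$ are monotone, so each row and each column of $D$ is an interval of integers. Every $a_j$ in Lemma 7 is therefore a difference $v_l-v_{l'}$, and (16) gives $\mathcal E(a_j)^{1/2}\le2\sqrt I$. Likewise, $\hat{\mathcal E}(\hat a_i)^{1/2}\le2\sqrt I$. For fixed $t$, Lemma 7 and (17) yield

$$\mathbb E\left|\int_0^{Tt}\Theta(X_s)\,ds\right|\le N\hat N+\sqrt{8ITt}\,(N+\hat N)=o(T).$$

Combining this with (18) and the ergodic theorem for $g$, we obtain

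$$-\frac2T\int_0^{Tt}(v_NLv_N)(X_s)\,ds\longrightarrow\sigma_h^2t\quad\text{in }L^1.\tag{19}$$

*Step 4: the limit theorem.* Let $M=M^{v_N}$. By (4) and (16), the terms on the right of (3) other than the last one have total $L^1$ norm at most $N^2+2N\sqrt{2ITt}=o(T)$ at time $Tt$. Thus (19) implies that $[M]_{Tt}/T\to\sigma_h^2t$ in $L^1$. The jumps of $M$ are bounded by $N=o(\sqrt T)$.

We apply the martingale invariance principle [EK86, Theorem 7.1.4]. It states that martingales starting at zero converge in law to $\sigma_hW$ if, for each $t$, their quadratic variations at $t$ converge in probability to $\sigma_h^2t$ and their largest jumps on $[0,t]$ tend to zero in $L^1$. Hence $(T^{-1/2}M_{Tt})_{t\ge0}\Rightarrow\sigma_hW$. Finally,

$$S_s-M_s=v_N(X_0)-v_N(X_s)+\int_0^sf_N(X_r)\,dr,$$

so (17) gives

$$\mathbb E\sup_{s\le Tt}|S_s-M_s|\le N+2Tt\lambda(N)=o(\sqrt T).$$

This proves (i).

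*Step 5: the areas.* If $A$ and $\hat A$ are finite, then (13) and part (i) give (14) and the inequality in (2). Letting $K\to\infty$ in (9), we find

$$\tfrac12\sigma_h^2=\lim_{K\to\infty}\int_0^K\mu(k)\,dk+\hat A.$$

This is the identity in (2). Applying (2) to both $X$ and $\hat X$ gives (15). In the reversible case, $\mu=\lambda$ and $\hat A=A$, so $\sigma_h^2=4A$. $\square$

**Example 2** Let $X$ rotate at unit speed on the circle, and let $h=\cos$. Then $S$ is bounded and $\sigma_h=0$. For $K<2$, the optimal rule enters at the minima of $S$ and exits at its maxima. The reversed rule enters after $S$ has risen by $K$ from a minimum, and exits after it has fallen by $K$ from a maximum. Thus

$$\lambda(K)=\hat\lambda(K)=\frac{2-K}{2\pi},\qquad\mu(K)=\frac{2-3K}{2\pi},$$

where $\pi$ is the usual constant. All three functions vanish for $K\ge2$. Both sides of the identity in (2) equal $2/\pi$, so here the correction term accounts for the whole of $A+\hat A$.

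## 6 Examples concerning the hypothesis

For $a,b\ge0$, consider the bounds

$$\lambda(K)=O\big(K^{-1}(\log K)^{-a}\big),\qquad\hat\lambda(K)=O\big(K^{-1}(\log K)^{-b}\big),\quad\text{as }K\to\infty.\tag{20}$$

**Theorem 9** *In the following statements, Assumptions 1–3 are in force.*

*(i) If (20) holds with $a+b>2$, then $I<\infty$, and so (14) holds.*

*(ii) Whenever $a+b=2$, there are $X$ and $h\in L^2(\pi)$ satisfying (20) for which $S_T/\sqrt T$ is not tight. In particular, $A<\infty$ alone does not imply (14).*

*(iii) There are $X$ and $h\in L^2(\pi)$ with $A,\hat A<\infty$ such that no square-integrable martingale additive functional $M$ of $X$ satisfies $\mathbb E[(S_T-M_T)^2]=o(T)$.*

**Proof.** (i) Convexity gives $\nu(K)\le2\lambda(K/2)/K$. Hence $\kappa(\eta)=O(\eta^{-1/2}|\log\eta|^{-a/2})$ as $\eta\downarrow0$, and similarly for $\hat\kappa$. The last integral in (12) therefore converges at zero. It converges at infinity because $\hat\kappa$ is non-increasing and $\int_0^\infty\kappa\,d\eta=\lambda(0)$.

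*The construction.* Let $W$ be a sequence of independent two-sided Brownian motions, and let $e_1,e_2,\ldots$ be unit vectors in $\ell^2$. Put $\rho_j=100^{-j}$, and let $X=(X^j)_{j\ge1}$ be the stationary solution of

$$dX^j_t=-\rho_jX_t^j\,dt+\sqrt{2\rho_j}\,e_j\cdot dW_t.$$

This is a continuous Markov process in $\mathbb R^{\mathbb N}$. It is ergodic because it is a factor of white noise. Given weights $w_j\to0$, set $h(x)=\sum_jw_j\sqrt{\rho_j}\,x_j$.

Suppose that $100^l\le T<100^{l+1}$. For $j\le l$, we use

$$\sqrt{\rho_j}\int_0^TX^j_t\,dt=\sqrt2\,e_j\cdot W_T-10^j(X_T^j-X_0^j).$$

For $j>l$, the left side has $L^2$ norm at most $10^{-j}T$. Since $w_j\to0$, we obtain

$$\big\|S_T-\sqrt2\,z_l\cdot W_T\big\|_2=o(\sqrt T),\qquad\text{where }z_l=\sum_{j\le l}w_je_j.\tag{21}$$

The covariance matrix of $X_0$ is $\Sigma_{ij}=2(e_i\cdot e_j)\sqrt{\rho_i\rho_j}/(\rho_i+\rho_j)$. It has unit diagonal, and its absolute off-diagonal row sums are at most $4/9$. The coordinates $x_j$ therefore form a Riesz basis of their closed span in $L^2(\pi)$. The elements $\tilde x_i$ of the dual basis have variance at most $9/5$. From $P_tx_j=e^{-\rho_jt}x_j$ and Gaussianity, we get $\hat P_t\tilde x_i=e^{-\rho_it}\tilde x_i$. Thus $\hat P_t$ acts on functions of $\tilde x_i$ as an Ornstein–Uhlenbeck semigroup of rate $\rho_i$. In the dual basis,

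$$h=\sum_i\hat w_i\sqrt{\rho_i}\,\tilde x_i,\qquad\hat w_i=\sum_jw_j(e_i\cdot e_j)\frac{2\rho_j}{\rho_i+\rho_j}.\tag{22}$$

We claim that, for $a\in[0,2]$,

$$w_j=O(j^{-a/2})\quad\Longrightarrow\quad\lambda(K)=O\big(K^{-1}(\log K)^{-a}\big),\tag{23}$$

and that the same holds with hats.

To see this, let $\lambda_0$ be the value curve for the generator $u''-yu'$ and the payoff $y$. Choose a smooth $\psi:\mathbb R\to[0,1]$ whose derivative has compact support and equals $1$ near zero. For $u(y)=K\psi(y/K)$, the function $y+u''-yu'$ vanishes when $|y|/K$ is small. It is bounded by $C(1+|y|)$ for $K\ge1$. Formula (7) and the Gaussian tail bound show that $\lambda_0(K)\le C\min\{1,K^{-2}\}$.

By scaling, the $j$-th term of $h$ has value at most $C\min\{|w_j|10^{-j},|w_j|^310^jK^{-2}\}$ at cost $K$. Given a large $K$, choose $l$ such that $10^ll^{-a/2}\le K<10^{l+1}(l+1)^{-a/2}$. Formula (7) is subadditive in the pair $(h,K)$. Allocating the cost $2^{j-l-1}K$ to each term $j\le l$, and no cost to the others, we get

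$$\lambda(K)\le C\sum_{j\le l}j^{-3a/2}10^j4^{l-j}K^{-2}+C\sum_{j>l}j^{-a/2}10^{-j}\le\frac{Cl^{-a}}K.$$

This proves (23). Applied to the expansion (22), the same argument proves the version with hats.

(ii) Reversing time if necessary, we may assume that $a\ge b$. Take $w_j=j^{-a/2}$. Divide the positive integers into consecutive blocks, so that the block starting at $j$ has $\lceil j^{(a-b)/2}\rceil$ elements. Let $e_j$ be constant within blocks and orthogonal between blocks.

The weights in the block containing $i$ have a sum comparable to $i^{-b/2}$. By (22), $\hat w_i=O(i^{-b/2})$, so (20) holds. On the other hand, $|z_l|^2$ increases to the sum of the squared block sums, which is comparable to

$$\sum_ii^{-a/2}i^{-b/2}=\infty.$$

By (21), the variance of the Gaussian variable $S_T/\sqrt T$ tends to infinity. The choice $a=2$, $b=0$ gives an example with $A<\infty$.

(iii) Take $w_j=1/j$ and work in $\mathbb R^2$. Choose any $e_1$, and obtain $e_j$ by rotating $z_{j-1}/|z_{j-1}|$ anticlockwise through a right angle. Then (22) gives

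$$\hat w_i=2e_i\cdot z_{i-1}+O\Big(\sum_jj^{-1}100^{-|i-j|}\Big)=O(1/i).$$

Both areas are finite by (23). We have $|z_l|^2=\sum_{j\le l}j^{-2}$. The argument of $z_l$ increases by $\arctan(1/(l|z_{l-1}|))$ at step $l$. These increments tend to zero and have an infinite sum, so $(z_l)$ does not converge.

Suppose that a martingale $M$ as in the statement exists. The planar Brownian motion $W$ is a martingale additive functional of $X$, so

$$\big\|M_T-\sqrt2\,z_l\cdot W_T\big\|_2^2=T\big\|M_1-\sqrt2\,z_l\cdot W_1\big\|_2^2.$$

Together with (21), this implies that $\sqrt2\,z_l\cdot W_1\to M_1$ in $L^2$. Then $(z_l)$ converges, which is a contradiction. $\square$

## 7 Appendix: Proofs of auxiliary results

**Proof of Lemma 1.** We discretise time and pass to the limit by Minty's monotonicity argument. Let $\tau=2^{-n}$ and $L_n=(P_\tau-1)/\tau$, and let $\Pi$ be the projection of $\mathbb R$ onto $[0,K]$. The map $u\mapsto\Pi(P_\tau u+\tau h)$ preserves order, and its iterates starting from $0$ increase to a fixed point $u_n$.

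With $g_n=h+L_nu_n$, we have $u_n=\Pi(u_n+\tau g_n)$. On $\{g_n>0\}$, this forces $u_n=K$, hence $L_nu_n\le0$ and $g_n\le h$. Similarly, $u_n=0$ and $g_n\ge h$ on $\{g_n<0\}$. Thus $g_n=\theta_nh$ with $0\le\theta_n\le1$.

Along a subsequence, $u_n\to v$ and $\theta_n\to\theta$ in the weak-star topology of $L^\infty(\pi)$. Put $f=\theta h$. Then $f^\pm\le h^\pm$, and $g_n^\pm\to f^\pm$ weakly in $L^1(\pi)$. For dyadic $t$, bounded $\varphi$ and large $n$,

$$\langle P_tu_n-u_n,\varphi\rangle=\Big\langle g_n-h,\ \tau\sum_{0\le j<t/\tau}\hat P_{j\tau}\varphi\Big\rangle.$$

The Riemann sums are uniformly bounded and converge in $L^1(\pi)$, while $|g_n-h|\le|h|$. Passing to the limit gives $P_tv-v=\int_0^tP_s(f-h)\,ds$, which extends to all $t$ by continuity. So $v\in\mathcal D$ and $f=h+Lv$.

Since $P_\tau$ is a contraction of $L^2(\pi)$ and $L_nv\to Lv$ in $L^1(\pi)$,

$$0\ge\langle u_n-v,L_n(u_n-v)\rangle=\langle u_n-v,g_n-f\rangle+o(1).$$

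As $\langle u_n,g_n\rangle=K\pi(g_n^+)$, the right side converges to $\pi\big((K-v)f^++vf^-\big)$. This non-negative quantity must vanish, which proves (6).

For uniqueness, let $(v',f')$ be another solution and put $w=v-v'$. By (6), $wLw=(v-v')(f-f')\ge0$. Since $\mathcal E(w)\ge0$, we get $wLw=0$ and, by (4), $M^w=0$. The process $w(X)$ is then continuous, and (3) shows that its square is constant in time. Hence $w(X)$ is constant in time, and $w$ is constant by ergodicity. $\square$

**Proof of Lemma 6.** Fix a non-empty proper subset $B$ of the state space. The functions $g$ for which $h=-Lg$ is strictly positive on $B$ and strictly negative off $B$ form a non-empty open set. For such a $g$ and small $K$, the function $K\mathbf 1_B$ solves (6), and $f_K=-L(g-K\mathbf 1_B)$.

By Lemma 3, the payoff $f_K$ has value curve $\lambda(K+\cdot)$. By (4), a payoff $-Lu$ has asymptotic variance $2\mathcal E(u)$. Applying (1) to $h$ and to $f_K$, we obtain

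$$\int_0^K\lambda(k)\,dk=\tfrac12\mathcal E(g)-\tfrac12\mathcal E(g-K\mathbf 1_B).$$

We differentiate at $K=0$ and use $\lambda(0)=-\langle\mathbf 1_B,Lg\rangle$ to get $\langle\mathbf 1_B,Lg\rangle=\langle g,L\mathbf 1_B\rangle$. This linear identity holds on an open set of functions $g$, hence for all $g$. Since $B$ is arbitrary, $L$ is symmetric. $\square$

**Proof of Lemma 7.** Let $\tau=T/n$ and $\xi_l=X_{l\tau}$. The function $\Psi=\sum_{(i,j)\in D}q_i\hat q_j$ takes values in $[0,|D|]$, and

$$\Psi(\xi_{l+1})-\Psi(\xi_l)=\sum_j\hat q_j(\xi_l)\big[a_j(\xi_{l+1})-a_j(\xi_l)\big]-\sum_iq_i(\xi_{l+1})\big[\hat a_i(\xi_l)-\hat a_i(\xi_{l+1})\big].$$

The first bracket is $(P_\tau a_j-a_j)(\xi_l)$ plus a martingale difference. The second moment of this difference is at most

$$\mathbb E\big[(a_j(\xi_1)-a_j(\xi_0))^2\big]=2\langle a_j,a_j-P_\tau a_j\rangle=2\tau\big(\mathcal E(a_j)+o(1)\big).$$

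The coefficients $\hat q_j(\xi_l)$ are predictable and bounded by one. After summation over $0\le l<n$, the martingale part associated with $j$ therefore has $L^2$ norm at most $(2T\mathcal E(a_j))^{1/2}+o(1)$.

In the same way, the second bracket is $(\hat P_\tau\hat a_i-\hat a_i)(\xi_{l+1})$ plus a martingale difference in reversed time. For that direction of time, the coefficients $q_i(\xi_{l+1})$ are predictable. The martingale part associated with $i$ has $L^2$ norm at most $(2T\hat{\mathcal E}(\hat a_i))^{1/2}+o(1)$.

The remaining terms add up to

$$\sum_{0\le l<n}\Big[\sum_j\big(\hat q_j(P_\tau a_j-a_j)\big)(\xi_l)-\sum_i\big(q_i(\hat P_\tau\hat a_i-\hat a_i)\big)(\xi_{l+1})\Big].$$

As $n\to\infty$, this converges in $L^1$ to $\int_0^T\Theta(X_t)\,dt$, by the definition of the generators and the $L^1$ continuity noted in Section 2. The left side telescopes to $\Psi(X_T)-\Psi(X_0)$, whose absolute value is at most $|D|$. The triangle inequality gives the claim. $\square$
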